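# Is similarity goodness transitive? A sharp threshold and its critical exponent for chains of landmark domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A similarity function can be $(\epsilon,\gamma)$-good for one distribution with respect to landmarks drawn from another. Goodness is therefore a relation between domains, and we ask whether it can be iterated. Consider a labeled source followed by $n$ unlabeled domains, each taking its landmarks from the previous one. We compute the minimax error exactly when the marginals are known. It stays below $\epsilon$ for all $n$ if $\epsilon\le\gamma/4$, and otherwise reaches $1/2$ after an explicit number of steps. We then determine how many points per domain are needed. With $\alpha=1-4\epsilon/\gamma$, the answer for long chains is $\Theta(\gamma^{-2}\alpha^{-3/2}\log n)$ when $\alpha>0$, and it is $\gamma^{-2}n^3$ up to logarithms when $\alpha=0$. No complexity assumption on the similarity is required. Self-training is provably suboptimal: hard pseudo-labels fail as soon as $\epsilon>\gamma/8$, and soft ones have an error exponent of order $\alpha^2$ instead of $\alpha^{3/2}$.

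## 1 Introduction

Many classifiers label a point by comparing it with reference points, called landmarks. The theory of good similarity functions [1, 2] explains when this works: most points should be more similar on average, by a margin $\gamma$, to landmarks of their own class than to the others. The similarity need not be symmetric or positive semi-definite.

This theory has been applied to domain adaptation in [3, 4]. Dhouib and Redko [4] define goodness for a pair $(\mathcal P,\mathcal R)$ formed by a data distribution and a separate landmark distribution. They bound its deterioration when either member of the pair changes, using divergences and a worst margin term.

Their definition raises a question that, to our knowledge, has not been studied. If $K$ is good for $(\mathcal D_1,\mathcal D_0)$, then labels on $\mathcal D_0$ let us label $\mathcal D_1$. If it is also good for $(\mathcal D_2,\mathcal D_1)$, then the newly labeled points can serve as landmarks in turn. *How far can labels travel in this way?* Treating wrong labels as a landmark shift, in the manner of [4, Theorem 2], multiplies the error bound by $1/\gamma$ at every step.

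In this paper, we show that the true behavior is a phase transition at $\epsilon=\gamma/4$. Our first result is an exact minimax formula, valid for any network of domains that borrow landmarks from each other. Our second and main result gives the number of landmarks needed on a chain, up to and including the critical point. Controlling the sampling noise at each step separately costs a factor $\alpha^{-2}$, where $\alpha$ is the relative distance to the threshold. We prove that the correct factor is $\alpha^{-3/2}$. The reason is that a wrong labeling can move away from the true one only along a small family of rigid paths, and the noise averages out along each of them.

Section 2 fixes the notation. Section 3 gives the minimax error and compares it with earlier results. Section 4 treats finite samples, Section 5 establishes the limits of self-training, and Section 6 concludes. All proofs are in the Supplementary material.

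## 2 Preliminaries

Let $\mathcal X$ be a feature space, $f:\mathcal X\to\{-1,1\}$ a labeling function common to all domains, and $K:\mathcal X\times\mathcal X\to[-1,1]$ a similarity. All functions are measurable. We write $l_\gamma(v)=(1-v/\gamma)_+$ and $\operatorname{clip}(v)=\max(-1,\min(1,v))$. The $L_1$ distance between distributions is denoted by $d_1$.

**Definition 1** ([4]). *For a landmark distribution $\mathcal R$, let $g_{\mathcal R}(x)=\mathbb E_{x'\sim\mathcal R}[f(x')K(x,x')]$. The similarity $K$ is $(\epsilon,\gamma)$-good for $(\mathcal P,\mathcal R)$ if*
$$\mathbb E_{x\sim\mathcal P}\big[l_\gamma(f(x)g_{\mathcal R}(x))\big]\le\epsilon .$$
*Its worst margin term is $\mathcal M_{\mathcal P,\mathcal R}(K)=\sup_{x\in\operatorname{supp}\mathcal P}l_\gamma(f(x)g_{\mathcal R}(x))$.*

A classifier is a function $h:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$. Its error on $\mathcal P$ is $\frac12\mathbb E_{\mathcal P}|h-f|$. Throughout, $\epsilon>0$ and $0<\gamma\le1/2$.

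## 3 Propagating labels through landmark domains

We first assume that unlabeled data are unlimited, so that the only obstacle is the ambiguity of the labels.

### 3.1 Problem setup

Let $\mathcal D_0=\mathcal S$ be the source and $\mathcal D_1,\dots,\mathcal D_n$ the unlabeled domains. Fix $\rho\ge0$, $M\in[0,\infty]$, and weights $W_{tj}\ge0$ with $\sum_{j=0}^nW_{tj}=1$ for every $t\geq1$.

**Definition 2.** *The tuple $(K,f,\mathcal D_0,\dots,\mathcal D_n)$ is a good network if, for every $t\ge1$, there is a distribution $\mathcal R_t$ such that $K$ is $(\epsilon,\gamma)$-good for $(\mathcal D_t,\mathcal R_t)$ and*
$$d_1\Big(\mathcal R_t,\sum_jW_{tj}\mathcal D_j\Big)\le\rho,\qquad \mathcal M_{\mathcal D_t,\mathcal R_t}(K)\le M .$$
*It is a good chain if $W_{t,t-1}=1$ for all $t\geq1$.*

The learner knows $K$, the parameters, the marginals $\mathcal D_t$ and the labeled source distribution, but not the $\mathcal R_t$. The minimax error on $\mathcal D_t$ is the infimum over learners of the supremum of their error over good networks. Consecutive domains need not be close, and may have disjoint supports.

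### 3.2 The exact minimax error

The following lemma turns an approximation of $g_{\mathcal R}$ into soft labels.

**Lemma 1** (clipping). *If $|\hat g(x)-g_{\mathcal R}(x)|\le u<\gamma$, then*
$$\Big|\operatorname{clip}\Big(\frac{\hat g(x)}{\gamma-u}\Big)-f(x)\Big|\le\frac{\gamma}{\gamma-u}\,l_\gamma(f(x)g_{\mathcal R}(x)).$$

Iterating this step turns out to be optimal. Define
$$\Phi(u)=\begin{cases}0,&u<\gamma(1-M),\\ \min\{1,\gamma\epsilon/(\gamma-u)\},&\gamma(1-M)\le u<\gamma,\\ 1,&u\ge\gamma.\end{cases}$$

**Theorem 1.** *The system*
$$e_0=0,\qquad e_t=\Phi\Big(\rho+\sum_jW_{tj}e_j\Big)\quad(1\le t\le n)\tag{1}$$
*has a greatest solution, and the minimax error on $\mathcal D_t$ equals $e_t/2$ for this solution. The lower bound holds for a bilinear similarity in $\mathbb R^3$.*

For chains, the system can be solved in closed form.

**Corollary 1.** *Consider good chains with $\rho\le\gamma$. If $M<1-\rho/\gamma$, the minimax error is zero on every domain. Otherwise it does not depend on $M$, and there are two cases.*

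1. *If $\rho+2\sqrt{\gamma\epsilon}\le\gamma$, it increases with $t$ to the limit*
$$\tfrac14\Big(\gamma-\rho-\sqrt{(\gamma-\rho)^2-4\gamma\epsilon}\Big)\le\frac{\gamma\epsilon}{\gamma-\rho}.$$
2. *If $\rho+2\sqrt{\gamma\epsilon}>\gamma$, let $\vartheta=\arccos\frac{\gamma-\rho}{2\sqrt{\gamma\epsilon}}$. It equals*
$$\tfrac12\min\Big\{1,\sqrt{\gamma\epsilon}\,\frac{\sin (t\vartheta)}{\sin((t+1)\vartheta)}\Big\}$$
*when $(t+1)\vartheta<\pi$, and $1/2$ otherwise.*

For $\rho=0$ the threshold is $\epsilon=\gamma/4$. The transition is discontinuous, since the limiting error jumps from $\gamma/4$ to $1/2$. The worst margin has an all-or-nothing effect: it either removes the error or leaves it unchanged.

Theorem 1 also covers the mixed landmarks $(1-\lambda)\mathcal S+\lambda\mathcal T$ suggested in the conclusion of [4], when the target $\mathcal T$ is unlabeled. With $\rho=0$ and $M\ge1$, system (1) reads $e=\Phi(\lambda e)$. The minimax error is $\epsilon/(1+\sqrt{1-4\lambda\epsilon/\gamma})$ if $\lambda<\gamma(1-\epsilon)$, and $1/2$ otherwise.

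### 3.3 Comparison with other existing results

The closest results concern gradual domain adaptation. Kumar, Ma and Liang [5] bound the error of self-training by a quantity exponential in $n$. This was improved in [6, 7] to a bound linear in the accumulated shift. Saberi et al. [8] bound the error of a robust hard-labeling method by iterating a compatibility function, and obtain a bound independent of $n$ under a contraction condition. The use of a one-step recursion is thus not new. What Theorem 1 adds is an explicit recursion that no learner can improve, and hence the exact point at which propagation becomes impossible.

Our upper bound also applies to gradual shifts, because it uses $d_1$ only to bound the change in $g_{\mathcal R_t}$ uniformly by $\rho$. Take the linear kernel on the unit ball, and suppose that it is good for each $(\mathcal D_t,\mathcal D_t)$. It then suffices that the vectors $\mathbb E_{\mathcal D_t}[f(x)x]$ move by at most $\rho$ per step. This asks less of the shift than [5]. It asks more of each domain than the existence of some separator, so neither setting contains the other.

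Fixed-point thresholds go back to von Neumann's noisy circuits [9]. Makur, Mossel and Polyanskiy [10] show that layers of logarithmic size can carry a bit through a random noisy network. There the noise is independent and its law is known, whereas here the similarity and the location of the hinge loss are adversarial.

## 4 Analysis of the number of landmarks

From now on, we consider good chains with $\rho=0$, $M=\infty$ and $\gamma\le1/5$, and we put
$$\alpha=1-4\epsilon/\gamma .$$
The learner receives independent samples $X_0,\dots,X_n$, where $X_t$ consists of $r$ i.i.d. points from $\mathcal D_t$. Only $X_0$ is labeled. We write $\hat{\mathbb E}_t$ and $\hat{\mathbb P}_t$ for averages and proportions over $X_t$, and treat repeated points as distinct. For $\delta\in(0,1)$, let
$$k=\lceil128\log(64/\gamma)\rceil,\qquad\Lambda=\log(8n^2r^{k+1}/\delta),\qquad s=\sqrt{\Lambda/r}.$$

### 4.1 A simple bound for self-training

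Self-training with a function $\psi:[-1,1]\to[-1,1]$ computes
$$h_0=f,\qquad h_t(x)=\psi\big(\hat{\mathbb E}_{t-1}[h_{t-1}(x')K(x,x')]\big).\tag{2}$$

**Proposition 1.** *Let $\alpha>0$, $\psi(v)=\operatorname{clip}(2v/\gamma)$ and $r\ge256\Lambda/(\alpha\gamma)^2$. With probability at least $1-\delta$, every $h_t$ has error at most $\epsilon+3s$ on $X_t$.*

This rule is efficient, but its analysis needs the noise at every step to be smaller than the distance to the threshold. The next rule does not.

### 4.2 A tournament between labelings

Fix $b>0$. A *labeling* $z$ assigns a sign to every sample point and agrees with $f$ on $X_0$. Its margin at $x\in X_t$ is $m^z_t(x)=z(x)\hat{\mathbb E}_{t-1}[z(x')K(x,x')]$. We call $z$ *admissible* if
$$\hat{\mathbb E}_t\big[((1-b)\gamma-m^z_t)_+\big]\le(1+b)\gamma^2/4\qquad\text{for all }t\ge1 .$$

Given two labelings $z,z'$, let $B_t\subseteq X_t$ be the set on which they disagree, and write
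$$\eta_t=\hat{\mathbb P}_t(B_t)=\gamma(\tfrac12+w_t).$$
They are *far* if $w_t\ge b$ for some $t$. In that case, let $q$ be the first such index and $p$ the last index before $q$ with $w_p\le0$. Define
$$u_t(x)=z(x)\hat{\mathbb E}_{t-1}\big[\mathbf 1_{B_{t-1}^c}(x')z(x')K(x,x')\big],\qquad Z(z,z')=\sum_{t=p+1}^q\hat{\mathbb E}_t[\mathbf 1_{B_t}u_t].$$
In words, the landmarks on which both labelings agree vote on the disputed points, and the votes are added over the period in which the dispute grows past $\gamma/2$. Note that $Z(z',z)=-Z(z,z')$.

The *tournament* returns the lexicographically first admissible $z$ such that $Z(z,z')>0$ for every admissible $z'$ far from $z$. If there is none, it returns a default labeling.

**Theorem 2.** *Let $0<b\le1/800$ satisfy $\alpha\ge16b^2-b/(2n)$, and let $r\ge400\Lambda/(\gamma^2b^3)$. With probability at least $1-\delta$, the tournament mislabels less than a fraction $(\frac12+b)\gamma$ of every $X_t$.*

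The difficulty is that a rival labeling can choose its disputed points after seeing the noise, and there are up to $2^{rn}$ rivals. We show that the whole sequence $B_{p+1},\dots,B_q$ is approximately determined by $k$ points of $X_p$, however long it is.

Selection by pairwise tests is classical [11], and the first step of the compression uses the sampling argument of [12]. The new ingredient is that no further points are needed at later steps.

### 4.3 The sample complexity

Let $r^*$ be the smallest $r$ for which some learner has expected error at most $1/4$ on $\mathcal D_n$ for every good chain.

**Theorem 3.** *Let $\alpha\ge0$ and $T=\lfloor\min\{n,\alpha^{-1/2}\}\rfloor$. There are absolute constants $c,C>0$ such that*
$$c\,\frac{T^3}{\gamma^2}\log\frac{2n}T\;\le\;r^*\;\le\;C\,\frac{T^3}{\gamma^2}\Big(\log\frac{2n}T+\log\frac1\gamma\,\log\frac T\gamma\Big).$$
*The upper bound is achieved with expected error at most $\gamma$. The lower bound holds for the linear kernel on the unit circle, with all worst margin terms at most $1$.*

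For $\alpha>0$, the bounds match up to an absolute constant once $\log(n/T)\ge\log(1/\gamma)\log(T/\gamma)$. They then give $r^*=\Theta(\gamma^{-2}\alpha^{-3/2}\log n)$. At the threshold, they give $n^3/\gamma^2$ up to logarithms.

The cubic regime has width of order $n^{-2}$. Theorem 2 with $b=1/(800n)$ still applies when $\alpha\ge-1/(2000n^2)$. By Corollary 1, no sample size suffices when $n\ge2$ and $\alpha\le-\tan^2(\pi/(n+1))$.

The exponent $3/2$ is familiar from noise-driven escape near a saddle-node bifurcation [13]. That analogy concerns one fixed dynamical system, whereas Theorem 3 concerns all learners and all similarities.

## 5 Limits of self-training

We now show that the gap between Proposition 1 and Theorem 2 is real. We say that rule (2) *collapses* if $fh_n\le0$ on the support of $\mathcal D_n$.

**Theorem 4.** *Let $\gamma\le1/24$, and let $\psi$ be odd and nondecreasing with $\psi(1/2)=1$.*

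1. *If $\psi=\operatorname{sign}$ and $\epsilon>\gamma/8$, there is a good chain on which (2) collapses with probability tending to $1$ as $r\to\infty$.*
2. *If $0<\alpha\le1/100$, there is a good chain on which (2) collapses with probability at least $\exp(-500r\gamma^2\alpha^2)$ for all large $r$.*

Hard pseudo-labels therefore lose at least half of the tolerable hinge loss. Soft ones can recover the threshold, but not the optimal reliability. Indeed, Theorem 2 with $b=\sqrt\alpha/800$ bounds the failure probability of the tournament by $8n^2r^{k+1}\exp(-c\,r\gamma^2\alpha^{3/2})$.

## 6 Conclusions and future perspectives

Goodness can be iterated indefinitely exactly when $\epsilon\le\gamma/4$. Clipped labels are minimax optimal when the marginals are known. With finite samples near the threshold, a learner does better by pooling evidence across domains, and the optimal cost has exponent $3/2$.

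Two questions remain open. The tournament takes exponential time, and we do not know whether an efficient rule attains the same exponent. We also do not know whether the additive logarithmic term in Theorem 3 is necessary for short or critical chains.

---

# Supplementary material

## A Proofs from Section 3

**Proof of Lemma 1.** Write $l=l_\gamma(f(x)g_{\mathcal R}(x))$. Then $f(x)\hat g(x)\ge\gamma-u-\gamma l$. Conclude with $|\operatorname{clip}(v)-y|\le(1-yv)_+$, which holds for $y=\pm1$. ∎

**Proof of Theorem 1.** Start from $e^{(0)}=(0,1,\dots,1)$ and iterate the map in (1). Since $\Phi$ is nondecreasing and at most $1$, the iterates $e^{(i)}$ decrease and dominate every solution. Since $\Phi$ is right-continuous, their limit $e$ is a solution.

*Upper bound.* We construct classifiers with $\mathbb E_{\mathcal D_t}|h_t^{(i)}-f|\le e^{(i)}_t$. On the source we always use the known labels, and for $t\ge1$ we start with $h^{(0)}_t=0$. Given stage $i$, put
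$$\hat g(x)=\sum_jW_{tj}\,\mathbb E_{x'\sim\mathcal D_j}[h^{(i)}_j(x')K(x,x')],\qquad u=\rho+\sum_jW_{tj}e^{(i)}_j .$$
Because $|K|\le1$, we have $|\hat g-g_{\mathcal R_t}|\le u$.

- If $u<\gamma(1-M)$, then $f\hat g>0$ almost surely under $\mathcal D_t$, and we take $h_t^{(i+1)}=\operatorname{sign}\hat g$.
- If $\Phi(u)=1$, we take $h_t^{(i+1)}=0$.
- Otherwise we take the classifier of Lemma 1.

In each case $\mathbb E_{\mathcal D_t}|h^{(i+1)}_t-f|\le\Phi(u)=e_t^{(i+1)}$. Now let $i\to\infty$.

*Lower bound.* Let $\mathcal X=\{a_+,a_-,o\}$ be the standard basis of $\mathbb R^3$, so that every similarity on $\mathcal X$ is bilinear. For $a,a'\in\{a_+,a_-\}$, set
$$K(a,a')=K(o,o)=1,\qquad K(a,o)=0,\qquad K(o,a_\pm)=\pm1 .$$
Let $\mathcal D_t$ put mass $e_t$ on $o$ and split the rest equally between $a_\pm$. For $\sigma=\pm1$, let $f(a_\pm)=1$ and $f(o)=\sigma$.

Write $\bar e=\sum_jW_{tj}e_j$ and $u=\rho+\bar e$. Obtain $\mathcal R_t$ from $\sum_jW_{tj}\mathcal D_j$ by moving mass $\frac12\min(\rho,1-\bar e)$ from $a_{-\sigma}$ to $a_\sigma$. This changes the distribution by at most $\rho$ in $d_1$. The margin of $o$ is then $\min(1,u)$, and that of $a_\pm$ is $1-\bar e$.

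If $u\ge\gamma$, then $e_t=1$ and the loss vanishes on the support of $\mathcal D_t$. If $u<\gamma$, the points $a_\pm$ have no loss because $\gamma\le1/2$. The expected loss is then $e_t(1-u/\gamma)\le\epsilon$, and $e_t>0$ implies $1-u/\gamma\le M$.

Both values of $\sigma$ thus give good networks, and they give the learner the same input. The two errors on $\mathcal D_t$ add up to at least $e_t$. ∎

**Proof of Corollary 1.** Here $e_t=\Phi(\rho+e_{t-1})$. If $\rho<\gamma(1-M)$, all the $e_t$ vanish. Otherwise the first branch of $\Phi$ is never used.

In case 1, the sequence increases to the smaller root of $e(\gamma-\rho-e)=\gamma\epsilon$. This root is at most $2\gamma\epsilon/(\gamma-\rho)$.

In case 2, put $\tilde e_t=\sqrt{\gamma\epsilon}\sin(t\vartheta)/\sin((t+1)\vartheta)$. For $t\geq1$ with $t\vartheta<\pi$,
$$\gamma-\rho-\tilde e_{t-1}=\sqrt{\gamma\epsilon}\,\frac{\sin((t+1)\vartheta)}{\sin(t\vartheta)}.$$
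As long as $(t+1)\vartheta<\pi$, this is positive, so $\tilde e_{t-1}<1$ and induction gives $e_t=\min(1,\tilde e_t)$. At the first $t$ with $(t+1)\vartheta\ge\pi$ it is nonpositive. From that index on, $e_t=1$. ∎

## B Proofs from Section 4

Put $m_t=fg_{\mathcal D_{t-1}}$ and $L_t=(\gamma-m_t)_+$, so that $0\le L_t\le2$ and $\mathbb E_{\mathcal D_t}L_t\le\gamma\epsilon$. On $X_t$, define the noise $\xi_t=m^f_t-m_t$.

### B.1 Tracks and concentration

For $1\le p<n$ and a $k$-tuple of positions in $X_p$, occupied by $x'_1,\dots,x'_k$, define functions $v_t$ on $\mathcal X$ and sets $C_t=\{v_t<3\gamma/4\}$ by
$$v_{p+1}(x)=m_{p+1}(x)-\frac{\gamma}{2k}\sum_{i=1}^kf(x)f(x'_i)K(x,x'_i),$$
$$v_t(x)=f(x)\,\mathbb E_{x'\sim\mathcal D_{t-1}}\big[\mathbf 1_{C_{t-1}^c}(x')f(x')K(x,x')\big]\qquad(t\ge p+2).$$
We call $(C_t)_{t>p}$ a *track*. It depends on the samples only through $X_p$, and it is used only in the analysis. For $t\ge p+2$, let $\hat v_t$ be given by the last formula with $\hat{\mathbb E}_{t-1}$ in place of the expectation.

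**Lemma 2.** *Suppose $s\le\gamma$ and $\epsilon\le\gamma/2$. With probability at least $1-\delta$, the following hold together.*

- *(E1) $|\xi_t|\le2s$ on $X_t$, for all $t\ge1$.*
- *(E2) $\sum_{t=p+1}^q(\hat{\mathbb E}_tL_t-\gamma\epsilon)\le3\gamma s\sqrt{q-p}$, for all $0\le p<q\le n$.*
- *(E3) $|\hat v_t-v_t|\le2s$ on $X_t$, for every track and all $t\ge p+2$.*
- *(E4) $\sum_{t=p+2}^qN_t\ge-2\gamma s\sqrt{q-p}$, for every track and all $q>p$. Here $N_t=\hat{\mathbb E}_t[\mathbf 1_{C_t}\xi_t]$ if $\hat{\mathbb P}_t(C_t)\le\gamma$, and $N_t=0$ otherwise.*

*Proof.* Each item consists of at most $n^2r^{k+1}$ inequalities. It suffices to show that each inequality fails with probability at most $2e^{-\Lambda}$.

For (E1), condition on $X_t$, and for (E3), condition on $X_t$ and $X_p$. In both cases, the quantity is a centered average of $r$ independent variables in $[-1,1]$, indexed by $X_{t-1}$. Hoeffding's inequality gives the bound $2e^{-2\Lambda}$.

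For (E2), we have $\mathbb EL_t^2\le2\gamma\epsilon\le\gamma^2$. By Bernstein's inequality, the sum is at most $\sqrt2\gamma s\sqrt{q-p}+\frac43s^2\le3\gamma s\sqrt{q-p}$, except with probability $e^{-\Lambda}$.

For (E4), condition on $X_p$ and reveal $X_q,X_{q-1},\dots,X_{p+1}$ in this order. Once $X_t,\dots,X_q$ are known, so are $N_{t+1},\dots,N_q$ and $\hat{\mathbb P}_t(C_t)$. If the latter is at most $\gamma$, then $N_t$ is the centered average over $X_{t-1}$ of the known function
$$x'\mapsto f(x')\,\hat{\mathbb E}_t[\mathbf 1_{C_t}(x)f(x)K(x,x')],$$
which is bounded by $\gamma$ in absolute value. Hence $N_t$ is conditionally centered and sub-Gaussian with variance proxy $\gamma^2/r$. The Azuma–Hoeffding bound gives the failure probability $e^{-2\Lambda}$. ∎

**Proof of Proposition 1.** We have $s\le\alpha\gamma/16$, so $2\epsilon+8s\le\gamma/2$. Assume (E1), (E2) and, inductively, $\hat{\mathbb E}_{t-1}|h_{t-1}-f|\le2\epsilon+6s$. On $X_t$, the argument of $\psi$ is then within $\gamma/2$ of $g_{\mathcal D_{t-1}}$. Lemma 1 gives $|h_t-f|\le2L_t/\gamma$, and (E2) completes the induction. ∎

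### B.2 Rigidity of a growing disagreement

The next lemma is deterministic. It says that $u_t$ separates $B_t$ from its complement with a gap, apart from a few points.

**Lemma 3.** *Let $b\le1/800$, and let $z,z'$ be admissible and far. For $p<t\le q$,*
$$0<w_t\le3b,\qquad-\tfrac32b\le w_{t-1}<b .$$
*In particular $p\ge1$. Moreover, the set*
$$G_t=\{x\in B_t:u_t(x)\ge5\gamma/8\}\cup\{x\in X_t\setminus B_t:u_t(x)\le7\gamma/8\}$$
*satisfies $\hat{\mathbb P}_t(G_t)\le25b\gamma$.*

*Proof.* Put $\gamma'=(1-b)\gamma$, $\theta=\gamma'-\eta_{t-1}$ and $\kappa_t=m^z_t-u_t$. The function $\kappa_t$ is the contribution of the landmarks in $B_{t-1}$, so $|\kappa_t|\le\eta_{t-1}$.

On $B_t$, the margins of $z$ and $z'$ are $\kappa_t\pm u_t$. The sum of their losses $(\gamma'-\cdot)_+$ is therefore at least
$$(\theta-u_t)_++(\theta+u_t)_+\ge2\theta+(u_t-\theta)_+ .$$
Off $B_t$, the margins are $u_t\pm\kappa_t$, and the sum is at least $(\gamma'-u_t)_+$. Adding the two admissibility conditions gives
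$$2\eta_t\theta+\hat{\mathbb E}_t\big[\mathbf 1_{B_t}(u_t-\theta)_++\mathbf 1_{B_t^c}(\gamma'-u_t)_+\big]\le(1+b)\gamma^2/2.\tag{3}$$
In particular,
$$(\tfrac12+w_t)(\tfrac12-b-w_{t-1})\le(1+b)/4 .$$
The choice of $p,q$ ensures that $w_t>0$ and $w_{t-1}<b$. The second factor thus exceeds $\frac12-2b$, which gives $w_t\le5b/(2-8b)\le3b$. The first factor exceeds $\frac12$, which gives $w_{t-1}\ge-\frac32b$ and $\theta\le(1+b)\gamma/2$. Since $w_0=-\frac12$, it follows that $p\ge1$.

Finally, $2\eta_t\theta\ge(\frac12-2b)\gamma^2$, so the average in (3) is at most $\frac52b\gamma^2$. Its integrand is at least $(\frac18-b)\gamma\ge\gamma/10$ on $G_t$. ∎

Because of this gap, approximation errors do not accumulate along a track.

**Lemma 4.** *In the setting of Lemma 3, let $z=f$, and assume (E1), (E3) and $2s\le b\gamma$. Then some track starting at $p$ satisfies*
$$\hat{\mathbb P}_t(B_t\triangle C_t)\le25b\gamma\qquad(p+2\le t\le q).$$

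*Proof.* For any track and $p<t\le q$, the definitions give the following inclusion within $X_t$:
$$B_t\triangle C_t\subseteq G_t\cup\{|v_t-u_t|>\gamma/8\}.\tag{4}$$

By Lemma 3, $B_p$ is nonempty. Draw the $k$ positions independently and uniformly from $B_p$. For $x\in X_{p+1}$, let $A(x)$ be the average of $f(x)f(x')K(x,x')$ over $x'\in B_p$. Then
$$u_{p+1}=m_{p+1}+\xi_{p+1}-\eta_pA .$$
By Hoeffding's inequality, the average over the $k$ drawn points is within $1/8$ of $A(x)$, except with probability $2e^{-k/128}\le\gamma/32$. When it is,
$$|v_{p+1}(x)-u_{p+1}(x)|\le2s+\tfrac32b\gamma+\gamma/16\le\gamma/8 .$$
Some tuple therefore violates this bound on at most a fraction $\gamma/32$ of $X_{p+1}$. Fix such a tuple. Since $25b\le1/32$, inclusion (4) gives $\hat{\mathbb P}_{p+1}(B_{p+1}\triangle C_{p+1})\le\gamma/16$.

Now let $t\ge p+2$, and suppose that $\hat{\mathbb P}_{t-1}(B_{t-1}\triangle C_{t-1})\le\gamma/16$. Then $|u_t-\hat v_t|\le\gamma/16$, and (E3) gives $|u_t-v_t|\le\gamma/8$ on all of $X_t$. By (4), $\hat{\mathbb P}_t(B_t\triangle C_t)\le25b\gamma\le\gamma/16$. ∎

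### B.3 Proof of Theorem 2

The hypotheses give $s\le\gamma b^{3/2}/20$ and $\alpha\ge-b/2$, so Lemma 2 applies. Assume (E1)–(E4).

The true labeling is admissible. Indeed, $2s\le b\gamma$ implies $((1-b)\gamma-m_t^f)_+\le L_t$ on $X_t$, and
$$\hat{\mathbb E}_tL_t\le(1+b/2)\gamma^2/4+3\gamma s\le(1+b)\gamma^2/4 .$$

Let $z'$ be admissible and far from $f$, and put $\ell=q-p$. We show that $Z(f,z')>0$. Since $u_t=m_t+\xi_t-\kappa_t\ge\gamma-L_t+\xi_t-\eta_{t-1}$,
$$Z(f,z')\ge\sum_t\big[\eta_t(\gamma-\eta_{t-1})-\gamma\epsilon\big]-\sum_t(\hat{\mathbb E}_tL_t-\gamma\epsilon)+\sum_t\hat{\mathbb E}_t[\mathbf 1_{B_t}\xi_t],$$
where the sums run over $p<t\le q$.

By Lemma 3 and $w_q-w_p\ge b$, the first sum equals
$$\gamma^2\sum_t\Big[\frac\alpha4+\frac{w_t-w_{t-1}}2-w_tw_{t-1}\Big]\ge\gamma^2\Big[\frac b2+\ell\Big(\frac\alpha4-3b^2\Big)\Big].$$
The second sum is at most $3\gamma s\sqrt\ell$ by (E2).

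In the third sum, the term $t=p+1$ is at least $-2\gamma s$, by (E1) and $\eta_{p+1}\le\gamma$. For the other terms, take the track of Lemma 4. It satisfies $\hat{\mathbb P}_t(C_t)\le(\frac12+28b)\gamma\le\gamma$, and replacing $B_t$ by $C_t$ changes each term by at most $50b\gamma s$. By (E4), the third sum is at least $-4\gamma s\sqrt\ell-50b\gamma s\ell$.

The bound on $s$ gives
$$7\frac s\gamma\sqrt\ell\le\frac7{20}\sqrt{b\cdot\ell b^2}\le\frac{b+\ell b^2}4,\qquad50b\frac s\gamma\le\frac{b^2}4 .$$
Combining these estimates and using $\ell\le n$, we obtain
$$\frac{Z(f,z')}{\gamma^2}\ge\frac b4+\frac\ell4(\alpha-16b^2)\ge\frac b8>0 .$$

Thus $f$ meets the winning condition, and the tournament returns a winner $z$. If $z$ were far from $f$, both $Z(z,f)$ and $Z(f,z)$ would be positive, contradicting antisymmetry. ∎

### B.4 Proof of Theorem 3

*Upper bound.* Take $\delta=\gamma/4$ and $b=\max\{\sqrt\alpha,1/n\}/800\ge1/(1600T)$. Either $16b^2\le\alpha$ or $16b^2\le b/(2n)$, so $b$ is allowed in Theorem 2.

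Put $A=400/(\gamma^2b^3)$. The condition $r\ge A\Lambda$ holds once
$$r\ge2A\log(32n^2/\gamma)+4A(k+1)\log(2A(k+1)),$$
which is of the stated order.

To classify a new point, substitute it for a uniformly chosen point of $X_n$, run the tournament, and return the label it receives. The modified sample has the original law. The expected error is therefore at most $(\frac12+b)\gamma+\delta\le\gamma$.

*Lower bound.* We hide a small landmark shift in the sampling noise and repeat the construction many times. Let
$$\rho_0=\gamma\Big(1-\sqrt{1-\alpha}\,\cos\frac\pi{T+1}\Big).$$
Then $0<\rho_0\le\gamma$ and $\rho_0\le\gamma(\alpha+5/T^2)\le6\gamma/T^2$. Define $e_0=0$ and $e_{i+1}=\Phi(\rho_0+e_i)$, with $M=\infty$. Corollary 1, with $\vartheta=\pi/(T+1)$, gives $e_T=1$. Set $\beta_i=\sqrt2\rho_0$ if $e_i<\gamma$, and $\beta_i=0$ otherwise.

Let $J=\lfloor(n+1)/(T+1)\rfloor\ge1$. For $1\le j\le J$, let $o_j$ and $o_j^\perp$ be the unit vectors at angles $3j/2$ and $3j/2-\pi/2$, and put $a_j^\pm=(o_j^\perp\pm o_j)/\sqrt2$. The points $o_j,a_j^\pm$ are all distinct because $\pi$ is irrational. Draw independent uniform signs $\omega_j$, and set
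$$\sigma_0=1,\qquad\sigma_j=\omega_1\cdots\omega_j,\qquad f(a_j^\pm)=\sigma_{j-1},\qquad f(o_j)=\sigma_j .$$

Episode $j$ consists of $T+1$ domains, indexed by $i=0,\dots,T$. Domain $i$ has mass $e_i$ at $o_j$ and mass $(1-e_i\pm\omega_j\beta_i)/2$ at $a_j^\pm$. Concatenate the episodes, and repeat the last domain until there are $n+1$ domains.

We check that this chain is good for the linear kernel. In domain $i$ of episode $j$,
$$\mathbb E[f(x)x]=\sigma_{j-1}\frac{1-e_i}{\sqrt2}\,o_j^\perp+\sigma_j\Big(e_i+\frac{\beta_i}{\sqrt2}\Big)o_j .$$
There are three kinds of step.

- If $i<T$ and $e_i+\rho_0\ge\gamma$, the next domain is concentrated on $o_j$, whose margin is at least $\gamma$.
- If $i<T$ and $e_i+\rho_0<\gamma$, the points $a_j^\pm$ have margin at least $(1-\gamma)/2-\gamma/\sqrt2\ge\gamma$. The expected loss is $e_{i+1}(1-(e_i+\rho_0)/\gamma)\le\epsilon$.
- If $i=T$, the margins are $\langle a_{j+1}^\pm,o_j\rangle>1/2$, or $1$ when the domain is repeated.

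No margin is negative, so all worst margin terms are at most $1$.

The source labels all equal $1$, and the learner must predict $\sigma_J$. The episodes are independent, and the law of the samples in episode $j$ depends only on $\omega_j$. Let $V$ be the total variation distance between its two possible laws, which is the same for all $j$. The posterior mean of $\omega_j$ has expected absolute value $V$, and that of $\sigma_J$ is the product of these posterior means. The Bayes error is therefore $\frac12(1-V^J)$.

When $\beta_i\neq0$, one sample point contributes a Kullback–Leibler divergence of
$$\beta_i\log\frac{1-e_i+\beta_i}{1-e_i-\beta_i}\le\frac{2\beta_i^2}{1-e_i-\beta_i}\le8\rho_0^2 .$$
An episode thus contributes at most $D=288r\gamma^2/T^3$. The Bretagnolle–Huber inequality [14] gives $V^2\le1-e^{-D}$. If $D\le\frac14\log(1+J)$, then
$$V^{2J}\le\big(1-(1+J)^{-1/4}\big)^J<\tfrac14 .$$
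The last step is direct for $J=1$, and follows from $J(1+J)^{-1/4}>3/2$ for $J\ge2$. In this case the Bayes error exceeds $1/4$.

Hence $r^*>T^3\log(1+J)/(1152\gamma^2)$. Finally, $1+J\ge\max\{2,n/(2T)\}$ implies $(1+J)^3\ge2n/T$. ∎

## C Proof from Section 5

**Proof of Theorem 4.** All labels are $+1$. The domain $\mathcal D_t$ puts mass $\eta_t$ on a new point $o_t$ and splits the rest equally between two fixed points $a_\pm$. We take $\eta_0=0$ and keep $\eta_t\le1/4$ for $t<n$. Set $K=1$ on $\{a_+,a_-\}^2$,
$$K(o_t,o_{t-1})=1,\qquad K(o_t,a_\pm)=c_t\pm\tfrac12,$$
and $K=0$ elsewhere. By choosing $|c_t|\le1/2$, we can give $o_t$ any margin in $[-1/8,1/8]$. The points $a_\pm$ have margin at least $3/4$.

Suppose first that the empirical frequencies equal the true masses, so that $h_t(a_\pm)=1$. We maintain numbers $d_t\in[0,2]$, with $d_0=0$, such that $\eta_t(1-h_t(o_t))\ge\gamma d_t$.

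Fix $0<\zeta\le1/100$. A *move* is a pair $(u,\lambda)$ with $|u|\le1/4$, $\lambda\le2/3$ and $\psi\le\lambda$ on $[-1,\gamma u)$. To apply it, give $o_t$ the margin $\gamma(u+d_{t-1}-\zeta)$, whose absolute value is at most $3\gamma\le1/8$. The argument of $\psi$ at $o_t$ is then at most $\gamma(u-\zeta)$, so $h_t(o_t)\le\lambda$. Choose
$$d_t=\min\Big\{2,\frac{(\epsilon/\gamma)(1-\lambda)}{(1-u+\zeta-d_{t-1})_+}\Big\},\qquad\eta_t=\frac{\gamma d_t}{1-\lambda}\le6\gamma\le\frac14,\tag{5}$$
with $d_t=2$ if the denominator vanishes. The hinge loss is $\eta_t(1-u+\zeta-d_{t-1})_+\le\epsilon$.

Once $d_t=2$, end the chain with a domain concentrated on a new point of margin $\gamma$. The argument of $\psi$ there is at most $-\gamma$, so self-training collapses. Every bound used on an argument of $\psi$ has positive slack. The collapse therefore persists when the empirical frequencies lie in a small enough neighborhood of the prescribed ones.

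The map in (5) is continuous and nondecreasing, and it equals $2$ near $2$. Its other fixed points are the roots of
$$d(1-u+\zeta-d)=(\epsilon/\gamma)(1-\lambda).$$
If there is no real root, its iterates from $0$ reach $2$ in finitely many steps. Otherwise, its iterates from $0$ converge to the smaller root, and its iterates from above the larger root reach $2$.

*Part 1.* For $\psi=\operatorname{sign}$, the pair $(0,-1)$ is a move. Its discriminant $(1+\zeta)^2-8\epsilon/\gamma$ is negative for small $\zeta$. The law of large numbers gives the claim.

*Part 2.* Take $\zeta=\alpha$ and $\lambda=\psi(\gamma/4)\ge0$. The move $(-1/4,-\lambda)$ has discriminant
$$D_-=(5/4+\alpha)^2-(1-\alpha)(1+\lambda).$$
If $D_-<0$, we conclude as in Part 1. Otherwise $\lambda\le2/3$, so $(1/4,\lambda)$ is also a move, with discriminant
$$D_+=(3/4+\alpha)^2-(1-\alpha)(1-\lambda).$$
We may again assume that $D_+\ge0$. Since $D_-+D_+\le1/8+7\alpha$, the larger root of the second move exceeds the smaller root of the first by
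$$\tfrac12\big(\sqrt{D_+}+\sqrt{D_-}-\tfrac12\big)\le\tfrac12\big(\sqrt{1/4+14\alpha}-\tfrac12\big)\le7\alpha .$$

Apply the first move until $d_t$ is within $\alpha$ of its smaller root. In this one sample $X_t$, prescribe that the frequency of $a_-$ exceed that of $a_+$ by $18\alpha\gamma$, with the frequency of $o_t$ unchanged. This lowers the argument of $\psi$ at $o_{t+1}$ by $9\alpha\gamma$. We may therefore build the next domain with $d_t+9\alpha$ in place of $d_t$. This value lies above the larger root of the second move, so repeating that move leads to collapse.

The resulting chain does not depend on $r$. The prescribed frequencies of $X_t$ are at $\chi^2$-divergence, and hence Kullback–Leibler divergence, at most $(18\alpha\gamma)^2/(1-\eta_t)\le432\alpha^2\gamma^2$ from $\mathcal D_t$. By Sanov's lower bound, any fixed neighborhood of them has probability at least $\exp(-432r\alpha^2\gamma^2-o(r))$. The other samples are independent of $X_t$, and they lie in their neighborhoods with probability tending to $1$. ∎
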